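\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{{\rm Tr\,}}
\newcommand{\osc}{{\rm osc}}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\numberwithin{equation}{section}

\begin{document}
\title[The cost of verification]{The cost of verification in stochastic exit time control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rokhlin proved that under the Strong Comparison Result (SCR) the value function of a stochastic exit time control problem is continuous inside the domain and is determined there by the Hamilton-Jacobi-Bellman equation. We show that this theorem cannot be made quantitative, even for polynomial data in a ball. If the coefficients are rational, the SCR makes the value at an interior rational point computable. However, every decidable problem reduces to approximating such values, so no algorithm has a computable bound on its running time. In a single polynomial family with two actions and one real parameter, the SCR is compatible with an arbitrarily bad interior modulus of continuity. The SCR itself is undecidable. The examples are degenerate diffusions of high dimension.
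\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
When a controlled diffusion is degenerate, the value function $v$ of an exit time problem may be discontinuous and may miss its boundary data. The Dirichlet condition for the Hamilton-Jacobi-Bellman (HJB) equation is then understood in the viscosity sense. The usual form of well-posedness is the Strong Comparison Result (SCR): inside the domain every subsolution lies below every supersolution. Using the stochastic Perron method of Bayraktar and S\^irbu \cite{BaySir13}, Rokhlin \cite{Rok14} constructed a viscosity supersolution $u_-$ and a viscosity subsolution $w_+$ such that
\begin{equation} \label{eq:1.1}
u_-\le v\le w_+.
\end{equation}
Under the SCR the three functions coincide in the domain. Thus $v$ is continuous there and can be verified by comparison. The same hypothesis gives the convergence of monotone, stable and consistent schemes \cite{BarSou91}.

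These conclusions are qualitative. The known quantitative ones require more: H\"older continuity is proved in \cite{BucNie16} under non-degeneracy, and the convergence rates of \cite{DonKry07}, \cite{PicReiRot20} rely on barrier functions. One may ask whether the SCR alone gives some estimate when the data are sufficiently rigid. Smoothness is not enough, since a trajectory of a smooth vector field can cross the boundary with an infinitely flat contact. Polynomial data exclude this effect, and the {\L}ojasiewicz inequality suggests a H\"older estimate.

We show that no estimate is available, already for the discounted problem of leaving a ball as early as possible. Our main result (Theorem \ref{th:1}) determines how much the SCR says about polynomial problems with rational coefficients. The value at an interior rational point can always be verified to a prescribed accuracy by a finite certificate, and hence is computable. On the other hand, for any decidable set $E$ there is a family of such problems, of fixed dimension and degree, in which an approximation of the value with a fixed accuracy decides membership in $E$. This is a lower bound for all algorithms. Theorem \ref{th:2} shows that continuity in \cite[Theorem 1]{Rok14} cannot be replaced by any modulus of continuity. Theorem \ref{th:3} shows that the sufficient conditions for the SCR found in \cite{BarBur95}, \cite{BarRou98}, \cite{Cha04} cannot be completed to an effective criterion.

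The examples work as follows. One action brings the state to the boundary along a tangential arc. The other action runs a self-similar diffusion, which crosses the boundary instantly if a Diophantine inequality has a solution. If all solutions are large, this diffusion helps only from an extremely small depth. For Theorem \ref{th:1} a second diffusion, related to another inequality, acts during the approach and may force the controller to arrive at a tiny positive depth. The value reveals which of the two depths is larger.

The closest negative results that we know concern equations in the whole space. Hairer, Hutzenthaler and Jentzen \cite{HaiHutJen15} found Kolmogorov equations with smooth data whose solutions are not locally H\"older continuous, and \cite{JenMulYar16} gives arbitrarily slow strong approximation of stochastic equations. There the derivatives of the coefficients are unbounded. Here the coefficients are globally Lipschitz, and polynomial near the closed domain. Regular boundary points of degenerate diffusions are studied in \cite{StrVar72} and, more recently, in \cite{CarFolHer22}, \cite{RamRou26}. We use the solution of Hilbert's tenth problem \cite{Mat93}, which was recently applied to the stability of polynomial vector fields in \cite{SheLiuLiu26}. The idea of enforcing integrality by a penalty with a polynomial weight goes back to Richardson \cite{Ric68}. Our version of it is modelled on the argument of Hatami and Norine \cite{HatNor11} for graph densities.

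Section \ref{sec:2} contains the definitions and the statements. In Section \ref{sec:3} we encode Diophantine inequalities by diffusions. In Sections \ref{sec:4}, \ref{sec:5} we build the control problem, prove comparison for it and estimate its value function. The certificates are constructed in Section \ref{sec:6}, and the proofs are completed in Section \ref{sec:7}.

\section{Polynomial exit time problems and their value functions}
\label{sec:2}
Throughout the paper
$$G=\{x\in\mathbb R^d:|x|^2<2\}.$$
Let $W$ be a multidimensional Brownian motion with respect to a filtration satisfying the usual conditions. A control is a progressively measurable process $a_t$ with values in a compact set $A$. The state solves
$$ dX_t=b(X_t,a_t)\,dt+\sigma(X_t,a_t)\,dW_t,\qquad X_0=x\in\overline G.$$
Denote by $\tau$ and $\overline\tau$ its exit times from $G$ and from $\overline G$. For $\beta>0$ put
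\begin{equation} \label{eq:2.1}
v(x)=\sup_{a}\E\left(\int_0^\tau e^{-\beta t}f(X_t,a_t)\,dt+e^{-\beta\tau}g(X_\tau)\right).
\end{equation}
With $\mathcal L^a\varphi=b(\cdot,a)\cdot\varphi_x+\frac12\Tr(\sigma\sigma^T(\cdot,a)\varphi_{xx})$ and $H\varphi=\sup_{a\in A}(f(\cdot,a)+\mathcal L^a\varphi)$, the related Dirichlet problem is
\begin{equation} \label{eq:2.2}
\beta v-Hv=0\ \text{ in } G,\qquad v=g\ \text{ on }\partial G.
\end{equation}

\begin{definition}
The problem is \emph{polynomial} if $A$ is semialgebraic, $f$ and $g$ are polynomials, and $b$, $\sigma$ are polynomials in $(x,a)$ multiplied by a function from $C_c^\infty(\mathbb R^d)$ equal to $1$ for $|x|\le 2$. It is \emph{rational} if $\beta$, the set $A$ and these polynomials are defined over $\mathbb Q$.

A \emph{minimum time family} is a collection of polynomial problems, indexed by $\theta\in[0,1]$, in which $\beta=1$, $f=0$, $g=1$, and $b$, $\sigma$ come from fixed polynomials in $(\theta,x,a)$ with rational coefficients. Its value functions are
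$$v_\theta(x)=\sup_a\E e^{-\tau}.$$
\end{definition}

The cutoff affects neither $v$ nor (\ref{eq:2.2}). It only places the problem under the Lipschitz assumptions of \cite{Rok14}.

\begin{definition} \label{df:2}
A bounded upper semicontinuous function $u$ on $\overline G$ is a \emph{subsolution} of (\ref{eq:2.2}) if, whenever $\varphi\in C^2(\overline G)$ and $u-\varphi$ has a local maximum at $x\in\overline G$, either $\beta u(x)\le H\varphi(x)$, or $x\in\partial G$ and $u(x)\le g(x)$. A \emph{supersolution} is defined in the same way, with lower semicontinuity, local minima and the opposite inequalities. The \emph{SCR} means that $u\le w$ on $G$ for all subsolutions $u$ and supersolutions $w$. \emph{Strong uniqueness} means that this inequality holds on $\overline G$.
\end{definition}

We use the following facts from \cite[Theorems 1--3]{Rok14}. There exist a supersolution $u_-$ and a subsolution $w_+$ satisfying (\ref{eq:1.1}) on $\overline G$. This is also true if $\tau$ is replaced by $\overline\tau$ in (\ref{eq:2.1}). Under the SCR we have $u_-=v=w_+$ on $G$, and $v$ is continuous on $G$.

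Below $\mathbb N=\{1,2,\dots\}$, and an algorithm is a Turing machine.

\begin{theorem} \label{th:1}
{\rm (a)} There is an algorithm which, given a rational problem satisfying the SCR, a rational point $x\in G$ and a rational $\varepsilon>0$, finds $v(x)$ with error at most $\varepsilon$.

{\rm (b)} For any decidable set $E\subset\mathbb N$ there exist a minimum time family with $A=\{0,1\}\times[0,1]$, a rational point $x_0\in G$ and rational numbers $c_1<c_2$ with the following properties. Strong uniqueness holds for every $\theta=1/k$, $k\in\mathbb N$, and for all sufficiently large $k$
$$ v_{1/k}(x_0)\le c_1\ \text{ if } k\in E,\qquad v_{1/k}(x_0)\ge c_2\ \text{ if } k\notin E.$$

{\rm (c)} For any computable $T:\mathbb N\to\mathbb N$ there exist a family and a point as in {\rm (b)}, and $\varepsilon>0$, such that every algorithm finding the numbers $v_{1/k}(x_0)$ with error at most $\varepsilon$ makes more than $T(k)$ steps for infinitely many $k$.
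\end{theorem}

Put $\osc(v,K,r)=\sup\{|v(x)-v(x')|:x,x'\in K,\ |x-x'|\le r\}$. A \emph{modulus} is a non-decreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$.

\begin{theorem} \label{th:2}
There exist a minimum time family with $A=\{0,1\}$ and a compact set $K\subset G$ with the following property. For any modulus $\omega$ there is $\theta\in[0,1]$ such that strong uniqueness holds and
$$\osc(v_\theta,K,r)\ge\omega(r)\quad\text{for all sufficiently small } r>0.$$
\end{theorem}

\begin{theorem} \label{th:3}
Let $E=\{k\in\mathbb N:\forall i\ \exists j\ \mathcal R(k,i,j)\}$, where $\mathcal R$ is a decidable relation on $\mathbb N^3$. There exists a minimum time family with $A=\{0,1\}$ such that the following is true for $\theta=1/k$. If $k\in E$, then strong uniqueness holds. If $k\notin E$, then $v_\theta$ is discontinuous in $G$ and the SCR fails. For the linear problem obtained by keeping only the action $1$, strong uniqueness holds if and only if $k\in E$.
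\end{theorem}

Take for $E$ the set of indices of machines that halt on every input. It follows that neither the rational problems satisfying the SCR nor those violating it can be recursively enumerated.

\section{Diophantine inequalities and polynomial diffusions}
\label{sec:3}
Let $\Pi(\vartheta,z)$ be a polynomial with integer coefficients in $\vartheta=(\theta,\lambda)\in\mathbb R^2$ and $z\in\mathbb R^N$. We measure the smallest integer solution of the inequality $\Pi>0$ by
$$\nu(\vartheta)=\inf\{1+|z|:z\in\mathbb Z^N,\ \Pi(\vartheta,z)>0\}\in[1,\infty].$$

\begin{lemma} \label{lem:1}
Consider a recursively enumerable collection of pairs $(R_i,n_i)$, where $R_i\subset\mathbb R^2$ is a product of open intervals with rational endpoints and $n_i\in\mathbb N$ is its label. There exists $\Pi$ such that $\nu(\vartheta)<\infty$ exactly for $\vartheta\in\bigcup_i R_i$, and for these $\vartheta$
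$$\nu(\vartheta)\ge\min\{n_i:\vartheta\in R_i\}.$$
\end{lemma}
\begin{proof}
For $j=(j_0,j_1,j_2)\in\mathbb N\times\mathbb Z^2$ put $B_j=\{\vartheta:|j_0\vartheta-(j_1,j_2)|<1\}$. For each $j_0$ these discs of radius $1/j_0$ cover the plane. The set
$$J=\{j: B_j\subset R_i\text{ and } j_0\ge n_i\text{ for some } i\}$$
is recursively enumerable, and $\bigcup_{j\in J}B_j=\bigcup_i R_i$. By the Davis-Putnam-Robinson-Matiyasevich theorem \cite{Mat93} there is a polynomial $P$ with integer coefficients such that $j\in\mathbb Z^3$ belongs to $J$ if and only if $P(j,z')=0$ for some integer vector $z'$. Put
$$\Pi(\vartheta,z)=1-|j_0\vartheta-(j_1,j_2)|^2-P(j,z')^2,\qquad z=(j,z').$$
For integer $z$ this number is positive exactly when $P(j,z')=0$ and $\vartheta\in B_j$. Both assertions follow.
\end{proof}

When labels are not mentioned, they are equal to $1$.

Now put $m=3N$. For a continuous path $\mathbf w:[0,\infty)\to\mathbb R^m$ with $\mathbf w(0)=0$, define $\psi_i$ by $\psi_i''=\mathbf w_i$, $\psi_i(0)=\psi_i'(0)=0$. Let $Y_t(\mathbf w)$ be the vector with the coordinates
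$$ t,\qquad \psi_i(t),\quad\psi_i'(t),\quad\psi_i''(t),\qquad \int_0^t\pi(u,\psi_i(u),\psi_i'(u),\psi_i''(u))\,du,$$
where $1\le i\le m$ and $\pi$ runs over the monomials of degrees $1,\dots,6$ in four variables. The first coordinate of a vector $y$ of this dimension is denoted by $y^0$. Let $\mathcal S$ be the set of all vectors $Y_t(\mathbf w)$.

For an $m$-dimensional Brownian motion $W$, the process $Y_t(W)$ solves a triangular system
$$dy_t=b^0(y_t)\,dt+\sigma^0\,dW_t,\qquad y_0=0.$$
Here $b^0$ is a polynomial map with integer coefficients, and $\sigma^0$ is a constant matrix with $\Tr\sigma^0(\sigma^0)^T=m$. Denote the generator of this system by $\mathcal L_0$. More generally, if $\varkappa$ is a bounded progressively measurable scalar process, then the solution of $dy_t=\varkappa_t^2b^0(y_t)\,dt+\varkappa_t\sigma^0\,dW_t$, $y_0=0$, is
\begin{equation} \label{eq:3.1}
y_t=Y_{\Theta_t}(\widetilde W)\in\mathcal S,\qquad \Theta_t=\int_0^t\varkappa_u^2\,du.
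\end{equation}
Here $\widetilde W$ is a Brownian motion, possibly on an extended space, such that $\int_0^t\varkappa\,dW=\widetilde W_{\Theta_t}$: see \cite[Chapter V, \S1]{RevYor99}. Formula (\ref{eq:3.1}) follows by changing the variable in the successive integrals.

\begin{lemma} \label{lem:2}
For any $\Pi$ there exist an integer $M\ge 8$, a constant $C$ and a polynomial $\Phi(\vartheta,y)$ with rational coefficients such that for all $\vartheta\in[-1,1]^2$:
\begin{itemize}
\item[(i)] $|\Phi(\vartheta,y)|\le C|y|^8$ for $|y|\le 2$;
\item[(ii)] if $\nu(\vartheta)<\infty$, then $\P(\Phi(\vartheta,Y_t(W))>0)$ is positive and does not depend on $t>0$;
\item[(iii)] $\Phi(\vartheta,y)\le-(y^0)^M+C/\nu(\vartheta)$ for $y\in\mathcal S$, $|y|\le 2$, where $C/\infty=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $t>0$ and $\mathbf w$. The Legendre operator
$$\mathcal D\psi(u)=-\tfrac12\bigl(u(t-u)\psi'(u)\bigr)'$$
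is symmetric on $C^2[0,t]\subset L^2(0,t)$. The normalized Legendre polynomials $e_0,e_1,\dots$ of this interval form an orthonormal basis, and $\mathcal De_j=d_je_j$ with the integer eigenvalues $d_j=j(j+1)/2$. Put
$$Q_{i0}=t\int_0^t\psi_i^2-\Bigl(\int_0^t\psi_i\Bigr)^2,\quad Q_{i1}=t\int_0^t\psi_i\mathcal D\psi_i,\quad Q_{i2}=t\int_0^t(\mathcal D\psi_i)^2.$$
After expansion in powers of $t$, these become polynomials in $y=Y_t(\mathbf w)$ with rational coefficients and without constant terms. By Parseval's identity,
\begin{equation} \label{eq:3.2}
Q_{ik}=t\sum_{j\ge1}d_j^k\langle\psi_i,e_j\rangle^2,\qquad k=0,1,2.
\end{equation}
They are quadratic in $\mathbf w$, and for $\mathbf w^t(u)=t^{-1/2}\mathbf w(tu)$ we have
\begin{equation} \label{eq:3.3}
Q_{ik}(Y_t(\mathbf w))=t^7Q_{ik}(Y_1(\mathbf w^t)).
\end{equation}

Let $\Delta=\prod_{i=1}^mQ_{i0}$, so that $\Delta\ge0$ on $\mathcal S$. If $\Delta>0$, put $r_i=Q_{i1}/Q_{i0}$ and
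$$\mu_k=r_{3k-2}-r_{3k-1}-r_{3k},\quad 1\le k\le N,\qquad V=\sum_{i=1}^m\Bigl(\frac{Q_{i2}}{Q_{i0}}-r_i^2\Bigr).$$
By (\ref{eq:3.2}), $r_i$ and $Q_{i2}/Q_{i0}$ are the first two moments of a distribution on the integers. Taking independent variables with these distributions, we see that $\mu_k$ is the mean of an integer-valued variable $J_k$ and $V=\sum_k{\rm Var}\,J_k$. For $n=\lfloor\mu_k\rfloor$ the inequality $(J_k-n)(J_k-n-1)\ge0$ gives, as in Temple's eigenvalue bound,
$${\rm Var}\,J_k\ge(\mu_k-n)(n+1-\mu_k)\ge\tfrac12{\rm dist}(\mu_k,\mathbb Z).$$
Hence a point $z\in\mathbb Z^N$ nearest to $\mu$ satisfies
\begin{equation} \label{eq:3.4}
|z-\mu|\le\min\{2V,\sqrt N\}.
\end{equation}

Conversely, let $t=1$. We claim that for any $z\in\mathbb Z^N$ there are paths with $\Delta>0$ and $(\mu,V)$ arbitrarily close to $(z,0)$. Take a smooth function $\chi$, equal to $0$ near the origin and to $1$ on $[1,\infty)$, and for $j\ge1$ put
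$$\psi_i(u)=\int_0^ue_j'(s)\chi(s/\varepsilon)\,ds.$$
As $\varepsilon\to0$, we have $\psi_i\to e_j-e_j(0)$ uniformly, and $\mathcal D\psi_i\to d_je_j$ boundedly on $(0,1]$. Thus $(Q_{i0},Q_{i1},Q_{i2})\to(1,d_j,d_j^2)$. It remains to write $z_k=d_n-d_{n-1}-d_j$, where $j\ge1$ is so large that $n=z_k+d_j\ge2$.

Choose positive integers $C'$, $n'$ such that
$$|\Pi(\vartheta,z)-\Pi(\vartheta,\mu)|\le C'(1+|\mu|^2)^{n'}|z-\mu|$$
for $\vartheta\in[-1,1]^2$ and $|z-\mu|\le\sqrt N$. Put
$$\Psi=\Pi(\vartheta,\mu)-2C'(1+|\mu|^2)^{n'}V.$$
This is a polynomial in $\vartheta$ and in the ratios $Q_{ik}/Q_{i0}$. For a large integer $l$ the product $\Delta^l\Psi$ is therefore a polynomial in $\vartheta$ and the $Q_{ik}$, homogeneous of degree $ml$ in the latter variables. Define
$$\Phi=\Delta^8\cdot\Delta^l\Psi-(y^0)^M,\qquad M=7m(l+8).$$
Property (i) holds because $\Delta$ vanishes at $y=0$.

By (\ref{eq:3.3}) and Brownian scaling, the probability in (ii) does not depend on $t$. If $\Pi(\vartheta,z)>0$ for some $z\in\mathbb Z^N$, the claim above gives a path with $\Delta>0$ and $\Psi>0$ at $t=1$. Multiplying this path by a large number preserves $\Psi$ and makes $\Delta$ large, so that $\Phi>0$. The map $\mathbf w\mapsto Y_1(\mathbf w)$ is continuous in the uniform norm on $[0,1]$, and the Wiener measure has full support. This proves (ii).

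In (iii) we may assume that $\Delta^8\cdot\Delta^l\Psi>0$. Then $\Delta>0$ and $\Psi>0$. For the point $z$ from (\ref{eq:3.4}) we get $\Pi(\vartheta,z)\ge\Psi>0$, whence $\nu(\vartheta)\le1+\sqrt N+|\mu|$. The polynomials $\Delta$, $\Delta\mu$, $\Delta^l\Psi$ are bounded for $|y|\le2$. Therefore $\Delta\le C/\nu(\vartheta)$, and (iii) follows after enlarging $C$.
\end{proof}

\section{The model problem and strong uniqueness}
\label{sec:4}
Fix $\Pi$, and take $\Phi$, $M$ from Lemma \ref{lem:2}. From now on $c$ and $C$ denote positive constants depending only on these objects. Let $\mathcal T$ be the Taylor polynomial of degree $M$ of $\sqrt{1-u}$ at $0$. The non-constant coefficients of the Taylor series are negative and sum to $-1$. Hence
\begin{equation} \label{eq:4.1}
0\le\mathcal T(u)-\sqrt{1-u}\le u^{M+1},\qquad 0\le u\le1.
\end{equation}
Since $\mathcal L_0|y|^2=m+2y\cdot b^0(y)$ is positive near $0$, there is a positive integer $\Lambda$ with
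\begin{equation} \label{eq:4.2}
\mathcal L_0|y|^2+\Lambda^2|y|^{4M+4}>0,\qquad|y|\le2.
\end{equation}

The model has two more ingredients, both polynomial with rational coefficients. The first is an equation
\begin{equation} \label{eq:4.3}
d\ell_t=\widehat b(\ell_t)\,dt+\widehat\sigma(\ell_t)\,d\widehat W_t
\end{equation}
for which the It\^o differentials of $|\ell|^2$ and of the first coordinate of $\ell$ vanish identically. This first coordinate is always denoted by $\lambda$. The second is a function $q(\theta,\ell,\gamma)$ such that $0\le q\le4$ for $|\ell|=1$ and $\theta,\gamma\in[0,1]$.

The state is $x=(y,\ell,s,\zeta)$ with scalar $s$, $\zeta$, and the action is $a=(\alpha,\gamma)\in\{0,1\}\times[0,1]$. Put
$$p=\mathcal T(|y|^2)+\lambda^2\Phi(\theta,\lambda,y),\qquad R=\Lambda\bigl(|y|^2+(|\ell|^2-1)^2\bigr)^{M+1}.$$
With independent Brownian motions $W$, $\widehat W$, $B$, the last of them scalar, consider the minimum time family given for $|x|\le2$ by
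\begin{equation} \label{eq:4.4}
\begin{aligned}
dy&=\alpha\,(b^0(y)\,dt+\sigma^0\,dW),\\
d\ell&=(1-\alpha)(\widehat b(\ell)\,dt+\widehat\sigma(\ell)\,d\widehat W),\\
ds&=(1-\alpha)\,dt,\\
d\zeta&=\alpha\,(\mathcal L_0p\,dt+p_y\cdot\sigma^0\,dW+R\,dB)-(1-\alpha)(4s+q)\,dt.
\end{aligned}
\end{equation}
The terms containing $p$ form the It\^o differential of $p$ along the trajectory. The \emph{simple model} is the case $\ell\in\mathbb R^2$, $\widehat b=0$, $\widehat\sigma=0$, $q=0$. It does not involve $\gamma$, so its action set is $\{0,1\}$.

Call $x\in\partial G$ \emph{regular} for an action if $\overline\tau=0$ a.s.\ when the process starts at $x$ and this action is used constantly. By Blumenthal's law the only alternative is $\overline\tau>0$ a.s. The next lemma is a standard barrier argument.

\begin{lemma} \label{lem:3}
Consider a polynomial problem with $\beta=1$, $f=0$, $g=1$. If there is an action for which all boundary points are regular, then strong uniqueness holds.
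\end{lemma}
\begin{proof}
Let $u$ be a subsolution and $w$ a supersolution. A constant test function at a maximum point of $u$ gives $u\le1$. Let $X^x$ and $\mathcal L$ be the diffusion and the generator corresponding to the distinguished action. Take a smooth function $\chi$, bounded together with its derivatives, which vanishes on $\overline G$ and is positive elsewhere. Put
$$U_j(t,x)=\E\exp\Bigl(-j\int_0^t\chi(X_r^x)\,dr\Bigr),\qquad\varphi_j(x)=1-2\int_0^1e^{-t}U_j(t,x)\,dt.$$
The coefficients are smooth and compactly supported. Hence $U_j\in C^{1,2}$ and $\partial_tU_j=\mathcal LU_j-j\chi U_j$, without any non-degeneracy assumption \cite[Chapter 2, Sect.\ 9]{Kry80}. Integration by parts gives
$$\varphi_j-\mathcal L\varphi_j=-1+2e^{-1}U_j(1,\cdot)<0\quad\text{on }\overline G.$$
Suppose that $w-\varphi_j$ has a negative minimum at $x\in\overline G$. Then $w(x)<\varphi_j(x)\le1$, and Definition \ref{df:2} yields $w(x)\ge\mathcal L\varphi_j(x)>\varphi_j(x)$, a contradiction. Thus $w\ge\varphi_j$.

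At a regular point $U_j(t,x)\to0$ for each $t>0$, so $\varphi_j(x)\to1$. We conclude that $u\le1\le w$ on $\partial G$. For HJB equations with Lipschitz coefficients and positive discount in a bounded domain, semi-solutions ordered on the boundary are ordered everywhere \cite[Theorem 3.3 and Example 3.6]{CraIshLio92}.
\end{proof}

\begin{lemma} \label{lem:4}
Suppose that $\nu(\theta,\lambda)<\infty$ whenever $0<|\lambda|\le1$. Then in {\rm(\ref{eq:4.4})} all boundary points are regular for $\alpha=1$, and strong uniqueness holds.
\end{lemma}
\begin{proof}
Let $\mathcal L$ and $\sigma$ correspond to $\alpha=1$. Recall the classical test (cf.\ \cite{StrVar72}): a point $x\in\partial G$ is regular if $\sigma^T(x)x\ne0$ or $\mathcal L|x|^2>0$. Indeed, in both cases $\mathcal L\exp(j|x|^2)>0$ at this point for large $j$. If $\overline\tau>0$ a.s., then Dynkin's formula contradicts the fact that $\exp(j|x|^2)$ is maximal over $\overline G$ at the starting point.

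If $\zeta R\ne0$, the component of $\sigma^Tx$ corresponding to $B$ is non-zero. Furthermore,
$$\mathcal L|x|^2=\mathcal L_0|y|^2+2\zeta\mathcal L_0p+|(\sigma^0)^Tp_y|^2+R^2.$$
For $\zeta=0$ this is positive by (\ref{eq:4.2}). If $R=0$, then $y=0$, $|\ell|=1$ and $s^2+\zeta^2=1$. Since $p=1-|y|^2/2+O(|y|^4)$, in this case $\mathcal L|x|^2=m(1-\zeta)$. So only the points $(0,\ell,0,1)$ with $|\ell|=1$ remain.

Start at such a point and ignore the cutoff, which does not change $\overline\tau$. Then $y_t=Y_t(W)$ and
\begin{equation} \label{eq:4.5}
\zeta_t=\mathcal T(|y_t|^2)+\lambda^2\Phi(\theta,\lambda,y_t)+D_t,\qquad D_t=\Lambda\int_0^t|y_u|^{2M+2}\,dB_u.
\end{equation}
If $\lambda^2\Phi(\theta,\lambda,y_t)\ge0$ and $D_t>0$, then by (\ref{eq:4.1}) either $|y_t|>1$ or $\zeta_t>\sqrt{1-|y_t|^2}$. In both cases $X_t\notin\overline G$. Given $W$, the variable $D_t$ is centered Gaussian with positive variance. Therefore
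$$\P(\overline\tau\le t)\ge\tfrac12\P(\lambda^2\Phi(\theta,\lambda,y_t)\ge0).$$
The right-hand side is bounded away from zero uniformly in $t>0$. This is obvious for $\lambda=0$ and follows from Lemma \ref{lem:2}(ii) otherwise. Thus $\P(\overline\tau=0)>0$ and the point is regular. It remains to apply Lemma \ref{lem:3}.
\end{proof}

\section{Estimates of the value function}
\label{sec:5}
In this section the system (\ref{eq:4.4}) starts in $\overline G$ with $y_0=0$ and $|\ell_0|=1$, and the control is arbitrary. Let $\tau'=1\wedge\inf\{t:|X_t|\ge2\}$. For $t\le\tau'$ put
$$\Theta_t=\int_0^t\alpha_u\,du,\quad D_t=\Lambda\int_0^t\alpha_u|y_u|^{2M+2}\,dB_u,\quad\Xi_t=|y_t|^{2M+2}+|D_t|.$$
For these $t$ we have $|\ell_t|=1$ and, by (\ref{eq:3.1}), $y_t\in\mathcal S$ and $y^0_t=\Theta_t$.

\begin{lemma} \label{lem:5}
For any stopping time $\rho\le\tau'$ and any $\varepsilon,\delta>0$,
\begin{gather}
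\E\bigl(|y_\rho|^4+|D_\rho|^{1/2}\bigr)\le C\,\E\Theta_\rho^2,\label{eq:5.1}\\
\P\bigl(\Theta_t\le\delta\text{ and }\Xi_t>\varepsilon\Theta_t^M\text{ for some }t\le\tau'\bigr)\le C\delta/\varepsilon.\label{eq:5.2}
\end{gather}
\end{lemma}
\begin{proof}
Let a star denote the supremum of the absolute value over $[0,\rho]$. The drift $b^0(y_t)$ is bounded up to $\tau'$, and $\Theta_\rho\le1$. So the Burkholder-Davis-Gundy inequality gives $\E(y^*)^{2j}\le C\,\E\Theta_\rho^j$ for $j=2$ and $j=M+1$. Since $\langle D\rangle_\rho\le\Lambda^2(y^*)^{4M+4}$ and $y^*\le2$, the same inequality gives
$$\E(D^*)^{1/2}\le C\,\E(y^*)^4,\qquad\E D^*\le C\,\E(y^*)^{2M+2}.$$
We obtain (\ref{eq:5.1}) and $\E\Xi^*\le C\,\E\Theta_\rho^{M+1}$.

Apply the last bound to $\rho=\tau'\wedge\inf\{t:\Theta_t>2^{-j}\delta\}$, $j\ge0$. By Markov's inequality, the event in (\ref{eq:5.2}) occurs at a time $t$ with $2^{-j-1}\delta<\Theta_t\le2^{-j}\delta$ with probability at most $C2^{-j}\delta/\varepsilon$. Sum over $j$, and note that $\Xi_t=0$ as long as $\Theta_t=0$.
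\end{proof}

For $0<s_*\le1/100$ consider the initial points
$$x(\ell,h)=(0,\ell,-s_*,1-2s_*^2-h),\qquad|\ell|=1,\quad0\le h\le1/100.$$
They form a compact set $K\subset G$, since $|x(\ell,h)|^2\le2-3s_*^2+4s_*^4$. For a trajectory starting at $x(\ell,h)$ and $t\le\tau'$ we have
\begin{equation} \label{eq:5.3}
\begin{gathered}
\zeta_t=\mathcal T(|y_t|^2)+\lambda^2\Phi(\theta,\lambda,y_t)+D_t-2s_t^2-h_t,\qquad t=\Theta_t+s_t+s_*,\\
h_t=h+\int_0^t(1-\alpha_u)q(\theta,\ell_u,\gamma_u)\,du.
\end{gathered}
\end{equation}
The process $h_t$ is the depth mentioned in the introduction. If $\alpha_t\equiv0$ and $h_t\equiv0$, then $X_{s_*}=(0,\ell_{s_*},0,1)\in\partial G$. Hence
\begin{equation} \label{eq:5.4}
v_\theta(x(\ell,0))\ge e^{-s_*}\quad\text{if some control with $\alpha\equiv0$ keeps $h_t=0$}.
\end{equation}

The following assertion is the main estimate. The loss that it guarantees does not shrink with the depth.

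\begin{lemma} \label{lem:6}
There exist a rational $s_*\in(0,1/100]$ and $c>0$ with the following property. Let the initial point be $x(\ell,h)$ with $\lambda\ne0$. Suppose that for some $\kappa\ge0$
\begin{gather}
\Phi(\theta,\lambda,y)\le-(y^0)^M+\kappa,\qquad y\in\mathcal S,\ |y|\le2,\label{eq:5.5}\\
\P(\tau\le2s_*,\ s_\tau^2+h_\tau\le\kappa)\le1/4\quad\text{for every control}.\label{eq:5.6}
\end{gather}
Then $v_\theta(x(\ell,h))\le e^{-s_*}-c\lambda^2$.
\end{lemma}
\begin{proof}
Fix a control. Until $s_*$ is chosen, the constants do not depend on it. We first show that
\begin{equation} \label{eq:5.7}
s_\tau^2+h_\tau\le\lambda^2\Phi(\theta,\lambda,y_\tau)+C_1\Xi_\tau\quad\text{on }\{\tau\le2s_*\}.
\end{equation}
On this event $|s_\tau|\le s_*$, $0\le h_\tau\le1/10$ and $|y_\tau|^2+s_\tau^2+\zeta_\tau^2=1$. By (\ref{eq:5.3}) and Lemma \ref{lem:2}(i) there is $c_0>0$ such that $\Xi_\tau<c_0$ implies $|y_\tau|\le1/2$ and $\zeta_\tau>0$. In that case
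$$\zeta_\tau=\sqrt{1-|y_\tau|^2-s_\tau^2}\ge\sqrt{1-|y_\tau|^2}-s_\tau^2\ge\mathcal T(|y_\tau|^2)-|y_\tau|^{2M+2}-s_\tau^2,$$
and (\ref{eq:5.3}) gives (\ref{eq:5.7}) with any $C_1\ge1$. If $\Xi_\tau\ge c_0$, then (\ref{eq:5.7}) holds for large $C_1$, because its other terms are bounded.

By (\ref{eq:5.7}) and Lemma \ref{lem:2}(i),
\begin{equation} \label{eq:5.8}
|s_\tau|\le C\bigl(|y_\tau|^4+|D_\tau|^{1/2}\bigr)\quad\text{on }\{\tau\le2s_*\}.
\end{equation}
Put $\Gamma=\Theta_\tau$ on $\{\tau\le2s_*\}$ and $\Gamma=2s_*$ otherwise. On the first event
$$e^{s_*-\tau}=e^{-\Theta_\tau}e^{-s_\tau}\le1-\Gamma/2+2|s_\tau|,$$
and on its complement $e^{s_*-\tau}\le e^{-s_*}\le1-\Gamma/4$. For $\rho=\tau\wedge2s_*$ we have $\Theta_\rho^2\le\Gamma^2\le2s_*\Gamma$. Thus (\ref{eq:5.8}) and (\ref{eq:5.1}) give
$$\E e^{s_*-\tau}\le1-(1/4-C_2s_*)\E\Gamma.$$
Fix a rational $s_*\in(0,1/100]$ with $C_2s_*\le1/8$. Then
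\begin{equation} \label{eq:5.9}
\E e^{-\tau}\le e^{-s_*}(1-\E\Gamma/8).
\end{equation}

Take $\varepsilon=\lambda^2/C_1$ and $\delta=c'\lambda^2$, where the constant $c'\in(0,s_*]$ is so small that the right-hand side of (\ref{eq:5.2}) is at most $1/4$. If $\Gamma<\delta$, then $\tau\le2s_*$ and $\Theta_\tau<\delta$. If, in addition, the event in (\ref{eq:5.2}) does not occur, then by (\ref{eq:5.7}) and (\ref{eq:5.5})
$$s_\tau^2+h_\tau\le\lambda^2(\kappa-\Theta_\tau^M)+\lambda^2\Theta_\tau^M\le\kappa.$$
In view of (\ref{eq:5.6}), $\P(\Gamma<\delta)\le1/2$. Hence $\E\Gamma\ge c'\lambda^2/2$, and the assertion follows from (\ref{eq:5.9}).
\end{proof}

From now on $s_*$, and with it the set $K$, is fixed according to Lemma \ref{lem:6}.

\begin{lemma} \label{lem:7}
In the simple model suppose that $\nu(\theta',\lambda)=\infty$, where $\theta'\in[0,1]$ and $0<\lambda\le1$. Put $\ell=(\lambda,\sqrt{1-\lambda^2})$.
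\begin{itemize}
\item[(i)] If $\theta\in[0,1]$ and $C|\theta-\theta'|<r\le1/100$, then $\osc(v_\theta,K,r)\ge c\lambda^2$.
\item[(ii)] For $\theta=\theta'$ the point $(0,\ell,0,1)$ is not regular for the action $1$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The polynomial $\Phi$ is Lipschitz in $\theta$ on bounded sets. So Lemma \ref{lem:2}(iii), applied at $\theta'$, gives (\ref{eq:5.5}) with $\kappa=C|\theta-\theta'|$. For the initial point $x(\ell,r)$ we have $h_t=r>\kappa$, and (\ref{eq:5.6}) is trivial. By (\ref{eq:5.4}) and Lemma \ref{lem:6},
$$v_\theta(x(\ell,0))-v_\theta(x(\ell,r))\ge c\lambda^2.$$

(ii) By (\ref{eq:4.5}), (\ref{eq:4.1}) and Lemma \ref{lem:2}(iii), almost surely
$$0<\zeta_t\le\sqrt{1-|y_t|^2}-\lambda^2t^M+\Xi_t$$
for all small $t$. By (\ref{eq:5.2}), with positive probability $\Xi_t\le\lambda^2t^M$ for all small $t$. On this event $\overline\tau>0$.
\end{proof}

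\section{Semialgebraic semi-solutions}
\label{sec:6}
Consider an arbitrary rational problem. Let $\mathcal C^-$ be the set of continuous functions $u$ on $\overline G$ which are semialgebraic over $\mathbb Q$, satisfy $u\le g$ on $\partial G$, and are viscosity subsolutions of the HJB equation in $G$. Define $\mathcal C^+$ in the same way, with supersolutions and the inequality $w\ge g$. The proof of the next lemma is the usual Perron argument of \cite{Ish87}, \cite{BaySir13}, \cite{Rok14}. The only additional point is that it does not lead out of these countable classes.

\begin{lemma} \label{lem:8}
If the SCR holds, then
$$\sup_{u\in\mathcal C^-}u(x)=v(x)=\inf_{w\in\mathcal C^+}w(x),\qquad x\in G.$$
\end{lemma}
\begin{proof}
The set $\mathcal C^-$ contains all sufficiently negative rational constants and is closed under finite maxima. Constant test functions show that it is uniformly bounded from above. So $\underline u=\sup\mathcal C^-$ is bounded and lower semicontinuous.

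Suppose that $\underline u$ is not a supersolution. Then there exist $x_1\in\overline G$ and $\varphi\in C^2(\overline G)$ such that $\underline u-\varphi$ has a strict local minimum, equal to $0$, at $x_1$, and
$$\beta\varphi<H\varphi\ \text{ on }\overline O\cap\overline G,\qquad\varphi<g\ \text{ on }\overline O\cap\partial G,\qquad\varphi<\underline u\ \text{ on }\partial O\cap\overline G.$$
Here $O\ni x_1$ is a small open ball with rational center and radius. By compactness, $\underline u$ can be replaced in the last inequality by some $u\in\mathcal C^-$. The three inequalities persist for a polynomial $\widetilde\varphi$ with rational coefficients which is close to $\varphi$ in $C^2$, and we can arrange that $\widetilde\varphi(x_1)>\varphi(x_1)$. The function equal to $u\vee\widetilde\varphi$ on $O\cap\overline G$ and to $u$ elsewhere belongs to $\mathcal C^-$. It exceeds $\underline u$ at $x_1$, which is impossible.

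In the same way $\overline w=\inf\mathcal C^+$ is a subsolution, so $\overline w\le\underline u$ on $G$ by the SCR. On the other hand, the elements of $\mathcal C^-$ and $\mathcal C^+$ are sub- and supersolutions of (\ref{eq:2.2}). Hence the SCR also gives $\underline u\le u_-\le v\le w_+\le\overline w$ on $G$.
\end{proof}

\section{Proofs of Theorems \ref{th:1}--\ref{th:3} and final remarks}
\label{sec:7}
The intervals $I_k=\bigl(\frac2{2k+1},\frac2{2k-1}\bigr)$, $k\in\mathbb N$, are disjoint, and $1/k\in I_k$.

\begin{proof}[Proof of Theorem \ref{th:1}]
(a) At interior points the viscosity inequalities can be tested by quadratic polynomials. So the statement that a given formula defines an element of $\mathcal C^-$ or $\mathcal C^+$ is a first order sentence about the real field. It is decidable by Tarski's theorem \cite{Tar51}. Search through all triples $(u,w,r)\in\mathcal C^-\times\mathcal C^+\times\mathbb Q$ until $u(x)>r-\varepsilon$ and $w(x)<r+\varepsilon$. By Lemma \ref{lem:8} the search terminates, and then $|v(x)-r|<\varepsilon$.

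(b) We first construct (\ref{eq:4.3}) and $q$, and only then the polynomial $\Pi$ of the model.

Apply Lemmas \ref{lem:1} and \ref{lem:2} to the rectangles $I_k\times(-2,2)$, $k\in E$. Denote the resulting objects by $\Phi^1$, $b^1$, $\sigma^1$, $m_1$, $Y^1$, and the state variable by $\xi$. Let $F(\theta,\xi)$ be $\Phi^1(\theta,0,\xi)$ divided by a positive integer so large that $|F|\le1$ for $\theta\in[0,1]$, $|\xi|\le1$. Put $\ell=(\lambda,\xi,\eta)$ and
$$q(\theta,\ell,\gamma)=(F(\theta,\xi)+\gamma)^2.$$
For (\ref{eq:4.3}) take $d\lambda=0$ and
\begin{align*}
d\xi&=\eta^4b^1(\xi)\,dt+\eta^2\sigma^1\,d\widehat W,\\
d\eta&=-\eta\Bigl(\eta^2\xi\cdot b^1(\xi)+\frac{m_1}2\eta^2+\frac12|(\sigma^1)^T\xi|^2\Bigr)dt-\eta\,\xi\cdot\sigma^1\,d\widehat W.
\end{align*}
It\^o's formula gives $d(|\xi|^2+\eta^2)=0$, as required.

Let $\widetilde\ell=(3/5,\widetilde\xi,\widetilde\eta)$ be the solution of this uncontrolled equation starting at $\ell_0=(3/5,0,4/5)$. The process $\widetilde\eta$ solves a linear homogeneous equation with bounded coefficients, so it stays positive. By (\ref{eq:3.1}), $\widetilde\xi$ is obtained from $Y^1_t(\widetilde W)$ by a continuous, strictly increasing change of time. If $k\notin E$, then Lemma \ref{lem:2}(iii) gives
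\begin{equation} \label{eq:7.1}
F(1/k,\widetilde\xi_t)\le0,\qquad t\ge0.
\end{equation}
If $k\in E$, then by Lemma \ref{lem:2}(ii) and Blumenthal's law $F(1/k,Y^1_t(\widetilde W))$ is a.s.\ positive at arbitrarily small times. With $F^+=F\vee0$ it follows that
$$Z_k=\int_0^{1/k}F^+(1/k,\widetilde\xi_t)^2\,dt>0\quad\text{a.s.},\qquad k\in E.$$

The numbers $\E\exp(-jZ_k)$ can be computed from $j,k\in\mathbb N$ with any accuracy. Indeed, compose $F$ and the coefficients of (\ref{eq:4.3}) with the truncation of each coordinate to $[-1,1]$. This makes them bounded and Lipschitz without changing $Z_k$. The Euler scheme with $n$ steps on $[0,1/k]$ then approximates the expectation with error at most a fixed constant times $jn^{-1/2}$. The approximation is a finite-dimensional Gaussian integral of a bounded computable function.

For $k\in E$ we have $\E\exp(-jZ_k)\to0$ as $j\to\infty$. So a search finds $j=j(k)$ with $\E\exp(-jZ_k)<1/12$, and by Markov's inequality
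\begin{equation} \label{eq:7.2}
\P(Z_k\le1/j(k))\le1/4,\qquad k\in E.
\end{equation}
Put $j(k)=1$ for $k\notin E$. Since $E$ is decidable, the function $j(\cdot)$ is computable.

Now let $\Pi$ be given by Lemma \ref{lem:1} for the rectangles $I_k\times(-2,2)$, $k\in\mathbb N$, with the labels $kj(k)$. Then
$$kj(k)\le\nu(1/k,\lambda)<\infty,\qquad|\lambda|\le1.$$
Consider the model (\ref{eq:4.4}) with these $\Pi$, $\widehat b$, $\widehat\sigma$, $q$, and put $x_0=x(\ell_0,0)$. By Lemma \ref{lem:4}, strong uniqueness holds for every $\theta=1/k$.

Let $k\notin E$. By (\ref{eq:7.1}) the control $\alpha_t=0$, $\gamma_t=-F(1/k,\widetilde\xi_t)$ is admissible. It keeps $h_t=0$, and (\ref{eq:5.4}) gives $v_{1/k}(x_0)\ge e^{-s_*}$.

Let $k\in E$. By Lemma \ref{lem:2}(iii), condition (\ref{eq:5.5}) holds with $\kappa=C/(kj(k))$. Assume that $k$ is so large that
$$\kappa\le1/j(k),\qquad\kappa\le s_*^2/4,\qquad1/k\le s_*/2.$$
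To check (\ref{eq:5.6}), take any control. We may assume that $\alpha_t=0$ for $t>2s_*$, and we may ignore the cutoff, since neither change affects the event in question. By time change \cite[Chapter V, \S1]{RevYor99}, $\ell_t=\widetilde\ell_{t-\Theta_t}$, where $\widetilde\ell$ solves (\ref{eq:4.3}) with another Brownian motion. By uniqueness in law the corresponding variable $Z_k$ satisfies (\ref{eq:7.2}). On the event in (\ref{eq:5.6}) we have
$$\tau-\Theta_\tau=s_*+s_\tau\ge s_*/2\ge1/k.$$
Since $q\ge(F^+)^2$, on this event $Z_k\le h_\tau\le\kappa\le1/j(k)$. Thus (\ref{eq:5.6}) follows from (\ref{eq:7.2}), and Lemma \ref{lem:6} gives $v_{1/k}(x_0)\le e^{-s_*}-9c/25$. It remains to choose rational $c_1<c_2$ between the two bounds.

(c) By diagonalization \cite{HarSte65} there is a decidable set $E$ which no algorithm decides in at most $2^{T(k)+k}$ steps for all large $k$. Apply (b) and take $\varepsilon<(c_2-c_1)/2$. Suppose that $v_{1/k}(x_0)$ could be found with error at most $\varepsilon$ in $T(k)$ steps for all large $k$. Comparing the result with $(c_1+c_2)/2$, and storing finitely many exceptions, we would decide $E$ in time polynomial in $T(k)+k$. This contradicts the choice of $E$.
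\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Let $\Sigma_n$ be the set of sums of $n$ numbers, not necessarily distinct, from $\{0\}\cup\{2^{-k}:k\in\mathbb N\}$. These sets are compact and increase with $n$. Consider the rectangles
$$I\times(1/n,2),\qquad I\times(-2,-1/n),$$
where $n\in\mathbb N$ and $I$ is an open interval with rational endpoints such that $\overline I\cap\Sigma_n=\emptyset$. This collection is recursively enumerable, because $\Sigma_n$ lies within $n2^{-k}$ of its finite subset formed from the terms $0,2^{-1},\dots,2^{-k}$. Take $\Pi$ from Lemma \ref{lem:1} and consider the simple model.

If $\theta\in[0,1]$ is not a dyadic rational, then $\nu(\theta,\lambda)<\infty$ for $0<|\lambda|\le1$, and strong uniqueness holds by Lemma \ref{lem:4}. If $\theta'\in\Sigma_n$, then $\nu(\theta',1/n)=\infty$.

Let $c$, $C$ be the constants of Lemma \ref{lem:7}. Given $\omega$, choose positive integers $k_n$ with $k_{n+1}\ge k_n+2$ such that the numbers $r_n=4C2^{-k_n}$ satisfy $r_1\le1/100$ and $\omega(r_n)\le c/n^2$. The number $\theta=\sum_n2^{-k_n}$ is not a dyadic rational. Its $n$-th partial sum $\theta'\in\Sigma_n$ satisfies $C|\theta-\theta'|<r_{n+1}$. By Lemma \ref{lem:7}(i),
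\[\osc(v_\theta,K,r)\ge c/n^2\ge\omega(r),\qquad r_{n+1}\le r\le r_n.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
The pairs $(k,n)$ such that for each $i\le n$ there is $j$ with $\mathcal R(k,i,j)$ form a recursively enumerable set. Apply Lemma \ref{lem:1} to the corresponding rectangles $I_k\times(1/n,2)$, $I_k\times(-2,-1/n)$, and consider the simple model with $\theta=1/k$.

If $k\in E$, then $\nu(\theta,\lambda)<\infty$ for $0<|\lambda|\le1$. Lemmas \ref{lem:3} and \ref{lem:4} give strong uniqueness for both the controlled and the linear problem.

If $k\notin E$, take $i$ for which there is no $j$ with $\mathcal R(k,i,j)$. Then $\nu(\theta,1/i)=\infty$. By Lemma \ref{lem:7}(i) with $\theta'=\theta$, the function $v_\theta$ is not continuous on the compact set $K$. So the SCR fails by \cite[Theorem 1]{Rok14}.

For the linear problem, Lemma \ref{lem:7}(ii) gives a point $x\in\partial G$ with $\E e^{-\overline\tau}<1$. By (\ref{eq:1.1}) for the exit time $\overline\tau$, there is a supersolution with $u_-(x)<1$. The indicator function of $\partial G$ is a subsolution. Hence strong uniqueness fails.
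\end{proof}

If $\mathcal R$ does not depend on $i$, the last proof shows that the point $(0,(1,0),0,1)$ is regular for the action $1$ if and only if $k\in E$. Here $E$ can be any recursively enumerable set. So it is also undecidable whether an uncontrolled polynomial diffusion with rational coefficients instantly leaves a closed ball from a given rational boundary point.

The failure of H\"older continuity can be seen without Hilbert's tenth problem. Take the simple model with
$$\Pi=(z_1\theta-z_2)(\lambda^2-z_1\theta+z_2).$$
The inequality $\Pi>0$ means that $0<z_1\theta-z_2<\lambda^2$. For irrational $\theta$ it has integer solutions for every $\lambda\ne0$. For $\theta=i/j$ and $\lambda^2=1/j$ it has none. By Lemmas \ref{lem:4} and \ref{lem:7}, the SCR holds in this family exactly when $\theta$ is irrational, and for $i/j\in[0,1]$
$$\osc(v_\theta,K,r)\ge c/j\quad\text{if}\quad C|\theta-i/j|<r\le1/100.$$
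Thus for a Liouville number $\theta$ the function $v_\theta$ is continuous, but is not H\"older continuous on $K$ with any exponent.

Theorem \ref{th:2} also excludes interior error bounds for grid methods. If $\widetilde v$ has a large Lipschitz constant $L$, then
$$\sup_K|v_\theta-\widetilde v|\ge\tfrac12\bigl(\omega(L^{-2})-L^{-1}\bigr).$$
The multilinear interpolant of a bounded grid function with mesh size $\delta$ has a Lipschitz constant of order $1/\delta$. So, under the SCR alone, the locally uniform convergence of such approximations can be arbitrarily slow.

The dimensions and degrees in our examples are large, and in Theorem \ref{th:1}(b) they depend on $E$, as does the gap $c_2-c_1$. We do not know the smallest dimension in which these effects occur. Our interior lower bounds need at least two actions, and we do not know whether they have analogues for linear equations.

\end{document}
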